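# LAGRANGIAN MULTIPLIERS FOR (C,ε)-BENSON PROPER EFFICIENCY WHEN THE TOLERANCE IS MEASURED BY A NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider set-valued problems with $m$ objectives ordered by $\mathbb R^m_+$, and their $(C,\varepsilon)$-Benson proper efficient elements for the co-radiant set $C=\{c\ge0:\|c\|\ge1\}$. This set is usually nonconvex, and passing to the Lagrangian problem may force $\varepsilon$ to be multiplied by a factor. For convex problems satisfying Slater's condition, and operator multipliers without sign restriction, we determine the least factor for every symmetric norm, up to powers of $\log m$. For the $\ell_p$ norm it is $m^{\theta(p)+o(1)}$, with an explicit exponent that changes form at $p=2$ and $p=2+\sqrt2$. In particular, $\theta(2)=1/4$ and $\theta(\infty)=1/3$. For symmetric norms, the least factor is at least the cube root of the factor $\kappa$ needed by positive multipliers, up to a constant and a power of $\log 2\kappa$. For monotone norms without symmetry, it can be arbitrarily close to one while $\kappa$ is arbitrarily large.

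**Key words:** *(C,ε)-Benson proper efficient elements, nonconvex co-radiant sets, near (C,ε)-subconvexlikeness, Lagrangian multiplier theorem, symmetric norms*

**Mathematics Subject Classification:** *90C29, 90C46, 46B07*

## 1 Introduction

A multiplier theorem for approximate solutions should say how much precision survives when the constraints are moved into the objective. Gutiérrez, Jiménez and Novo [10] describe precision by a co-radiant set $C$ and a number $\varepsilon$. Scalarization, saddle point and multiplier theorems for the resulting $(C,\varepsilon)$-Benson proper efficiency were obtained in [9, 6, 18]. They rest on near $(C,\varepsilon)$-subconvexlikeness, an approximate form of the notion in [19]. In the theorem of Tang and Gao [18, Theorem 4.8], $C$ is convex, the multiplier is a positive operator of rank at most one, and $\varepsilon$ is unchanged.

One of the most direct notions of approximate efficiency, due to Tanaka [17], asks that every feasible improvement be small in norm. It corresponds to

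$$C=\{c\in\mathbb R^m_+:\|c\|\ge1\}.\tag{1.1}$$

Among monotone norms, only weighted $\ell_1$ norms make this set convex. Moreover, near $(C,\varepsilon)$-subconvexlikeness can fail for linear programs. For the maximum norm in $\mathbb R^2$ and $B=(-1,-1)+\mathbb R^2_+$, one has

$$\operatorname{cl}\operatorname{cone}(B+C)=\{y_1\ge0\}\cup\{y_2\ge0\}.$$

The same set $C$ and the same cone occur in [18, Example 4.1], but the multiplier theorem of that paper does not cover this $C$. Related work uses nonlinear separation of co-radiant sets [8], set-valued multipliers [7], or a separate saddle point condition for each objective [13]. Factors depending on the norm and the dimension appear in [14], for a different reduction between approximate problems.

Does a single linear multiplier exist for (1.1) once $\varepsilon$ is replaced by $\lambda\varepsilon$? If so, how does the best $\lambda$ depend on the norm?

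Let $\lambda(C)$ be the infimum of the factors that work for all convex problems satisfying Slater's condition. Let $\lambda_+(C)$ be the same quantity for positive multipliers. We prove three results.

First, for every symmetric norm, $\lambda(C)$ is given up to powers of $\log m$ by an explicit expression in the numbers $\|e_1+\dots+e_t\|$ (Theorem 4.8). The upper bound needs near subconvexlikeness only on pieces of $C$. The lower bound is realized by linear programs.

Second, for the $\ell_p$ norm and $a=1-1/p$, this gives $\lambda(C)=m^{\theta(p)+o(1)}$, where

$$\theta(p)=\begin{cases}a(1-a),&1\le p\le2,\\ 2a^2(1-a),&2\le p\le2+\sqrt2,\\ a/(1+2a),&2+\sqrt2\le p\le\infty\end{cases}\tag{1.2}$$

(Corollary 5.1). By comparison, $\lambda_+(C)=m^a$.

Third, within the class of symmetric norms, $\lambda(C)$ stays bounded exactly when $\lambda_+(C)$ does, by a dimension-free inequality with the sharp exponent $1/3$ (Theorem 5.4). For general monotone norms no such inequality holds (Theorem 5.6).

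Geometrically, the constrained problem is a section of the image set and the Lagrangian problem is a projection of it. The proofs turn on the dimension $k$ spanned by the scalarizing weights. If $k$ is large, one operator can serve many weights. If $k$ is small, the weights themselves must be large. The worst balance between these effects produces (1.2).

## 2 Preliminaries

Let $m\ge2$, $Y=\mathbb R^m$, $K=\mathbb R^m_+$ and $[m]=\{1,\dots,m\}$. Inequalities between vectors are coordinatewise. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[m]$, $\mathbf 1=\mathbf 1_{[m]}$, and $h_Q(c)=\max_{w\in Q}\langle w,c\rangle$ for compact $Q$. The notation $f\lesssim g$ means that $f$ is at most an absolute constant times $g$. Let $\mathcal T$ be the set of powers of two in $[m]$, and put $\ell=|\mathcal T|=1+\lfloor\log_2m\rfloor$.

**Definition 2.1.** A norm on $Y$ is *monotone* if $|u|\le|v|$ implies $\|u\|\le\|v\|$. It is *symmetric* if it is also invariant under permutations of the coordinates.

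From now on $\|\cdot\|$ is monotone, the objectives are scaled so that $\|e_i\|=1$ for all $i$, and $C$ is the set (1.1). Then $C+K=C$ and $\operatorname{cone}C=K$. In particular $C$ is co-radiant, that is, $\alpha C\subseteq C$ for $\alpha>1$. Put $C(\varepsilon)=\varepsilon C$ and

$$\kappa=\max_{c\ne0}\|c\|_1/\|c\|.$$

For a symmetric norm and $t\in[m]$, put $\varphi(t)=\|\mathbf 1_{[t]}\|$ and $\psi(t)=\varphi(t)/t$.

**Lemma 2.2.** *Let the norm be symmetric and let $c\in K$.*

(i) *$\|c\|\ge\psi(|S|)\langle\mathbf 1_S,c\rangle$ for nonempty $S\subseteq[m]$. The function $\varphi$ is nondecreasing, $\psi$ is nonincreasing, and $\kappa=m/\varphi(m)$.*

(ii) *If $c$ has integer entries and $\|c\|_1=s\in[m]$, then $\|c\|\ge\varphi(s)$.*

(iii) *If $c_1\ge\dots\ge c_m$, then $\|c\|\le\sum_{t\in\mathcal T}c_t\varphi(t)\le\ell\max_{t\in\mathcal T}\psi(t)\langle\mathbf 1_{[t]},c\rangle$.*

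*Proof.* (i): Restrict $c$ to $S$ and average over the permutations of $S$. This gives the inequality. Taking $c=\mathbf 1_{[t]}$ and $S=[t+1]$ gives $\psi(t)\ge\psi(t+1)$. Taking $S=[m]$ gives the value of $\kappa$. Monotonicity of $\varphi$ is clear.

(ii): Apply (i) to a set of size $s$ containing the support of $c$.

(iii): The coordinates $t\le i<2t$ form a vector with at most $t$ nonzero entries, each at most $c_t$. Sum over $t\in\mathcal T$. □

For a symmetric norm and $k,s\in[m]$, define

$$\gamma_1(k)=\psi(k),\qquad\gamma_2(k)=\max_{t\le k}\frac{\varphi(t)}{\sqrt{tk}},\qquad\gamma_\infty(k)=\psi(\lceil m/k\rceil),$$

$$|c|_k=\max\{\gamma_1(k)\|c\|_1,\ \gamma_2(k)\|c\|_2,\ \gamma_\infty(k)\|c\|_\infty\},$$

$$\tau(k,s)=|\mathbf 1_{[s]}|_k=\max\{\gamma_1(k)s,\ \gamma_2(k)\sqrt s,\ \gamma_\infty(k)\}.$$

The quantities that govern the loss of precision are

$$\Lambda=\max_{1\le s\le k\le m}\frac{\varphi(s)}{\tau(k,s)},\qquad\bar\Lambda=\max_{k\in[m]}\max_{c\ne0}\frac{\|c\|}{|c|_k}.\tag{2.1}$$

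We have $\Lambda\ge1$, and $\varphi(s)\le\tau(k,s)$ when $s>k$. For decreasing $c\in K$ it follows that $c_t\varphi(t)\le\Lambda c_t\tau(k,t)\le\Lambda|c|_k$. Lemma 2.2(iii) therefore gives

$$\Lambda\le\bar\Lambda\le\ell\Lambda.\tag{2.2}$$

We use two published results.

**Lemma 2.3** (Batson, Spielman and Srivastava [2]). *For finitely many vectors $v_l$ in an $n$-dimensional Euclidean space, there are $\sigma_l\ge0$, at most $4n$ of them nonzero, such that for all $x$,*

$$\sum_l\langle v_l,x\rangle^2\le\sum_l\sigma_l\langle v_l,x\rangle^2\le9\sum_l\langle v_l,x\rangle^2.$$

**Lemma 2.4** (Lewis [15]). *Let $\Omega$ be finite and let $E\subseteq\mathbb R^\Omega$ be a subspace of dimension $n\ge1$. There are weights $\mu_\omega\ge0$ with sum $n$, and Euclidean unit vectors $u_\omega\in\mathbb R^n$, such that*

$$\sum_\omega\mu_\omega u_\omega u_\omega^{\top}=I,\qquad E=\{(\mu_\omega\langle u_\omega,v\rangle)_\omega:v\in\mathbb R^n\}.$$

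We call the $\mu_\omega$ the Lewis weights of $E$. For $x\in E$, the representing vector is $v=\sum_\omega x_\omega u_\omega$. Hence

$$x_\omega=\mu_\omega\sum_{\omega'}\langle u_\omega,u_{\omega'}\rangle x_{\omega'},\qquad|x_\omega|\le\mu_\omega\|x\|_1.\tag{2.3}$$

Let $\Delta(E)$ be the set of probability vectors in $E$. By (2.3) and Jensen's inequality,

$$\sum_\omega\alpha_\omega f_\omega\le\ln\sum_\omega\mu_\omega e^{f_\omega},\qquad\forall\alpha\in\Delta(E),\ \forall f\in\mathbb R^\Omega.\tag{2.4}$$

Finally, since $e^x\le1+2x$ on $[0,1]$, a sum $\xi$ of independent $[0,1]$-valued random variables satisfies

$$\mathbb E e^{\xi}\le e^{2\mathbb E\xi}.\tag{2.5}$$

## 3 Properties of Norming Sets

**Definition 3.1.** A compact set $Q\subseteq K$ is *norming* if $h_Q(c)\ge\|c\|$ for all $c\in K$. Its *rank* is $\dim\operatorname{span}Q$.

A norming set need not lie in the dual unit ball, so its rank may be small.

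**Lemma 3.2.**

(i) *If $Q\subseteq Y$ is compact and convex, and $\langle u,c\rangle\le h_Q(c)$ for all $c\in K$, then some $w\in Q$ satisfies $w\ge u$.*

(ii) *Let $Q$ be a convex norming set of rank $k$, and let $\gamma>0$. If $\|c\|\ge\gamma\|c\|_1$ for all $c\in K$ with at most $k$ nonzero entries, then some $w\in Q$ satisfies $w\ge\gamma\mathbf 1$.*

(iii) *For each $\rho>1$ there is a finite norming set of strictly positive vectors whose dual norms are at most $\rho$.*

*Proof.* (i): Otherwise $u$ is strictly separated from the closed convex set $Q-K$. The separating vector lies in $K$, a contradiction.

(ii): Fix $c\in K$. Among the $c'\in K$ with $c'-c\perp Q$ and $\|c'\|_1\ge\|c\|_1$, take one with smallest support. Suppose this support has more than $k$ elements. Then it carries a nonzero vector $v\perp Q$, and we may assume $\langle\mathbf 1,v\rangle\ge0$. The convex norming set $Q$ contains a strictly positive vector, so $v$ has a negative entry. Moving from $c'$ in the direction $v$ reduces the support, which is impossible. Thus $h_Q(c)=h_Q(c')\ge\|c'\|\ge\gamma\|c\|_1$, and (i) applies.

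(iii): For each unit vector $c\in K$, take $u\in K$ of dual norm one with $\langle u,c\rangle=1$, and add a small positive multiple of $\mathbf 1$ to it. By compactness, finitely many of the resulting vectors form a norming set. □

**Theorem 3.3.** *Let the norm be symmetric, and let $Q$ be a convex norming set of rank $k$ with $0\in Q$. Then there are $w_1,\dots,w_k\in Q$ such that*

$$\max_{j\le k}\langle w_j,c\rangle\ge\frac{|c|_k}{27}\ge\frac{\|c\|}{27\bar\Lambda},\qquad\forall c\in K.$$

*Proof.* We omit the argument $k$ of $\gamma_1,\gamma_2,\gamma_\infty$ and treat the three terms of $|c|_k$ in turn.

By Lemmas 2.2(i) and 3.2(ii), there is $w'\in Q$ with $w'\ge\gamma_1\mathbf 1$.

Partition $[m]$ into $k$ blocks $B_j$ of size at most $\lceil m/k\rceil$. By Lemmas 2.2(i) and 3.2(i), there are $w''_j\in Q$ with $w''_j\ge\gamma_\infty\mathbf 1_{B_j}$. Thus $\max_j\langle w''_j,c\rangle\ge\gamma_\infty\|c\|_\infty$ on $K$.

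Now let $t\le k$ attain the maximum defining $\gamma_2$. Fix a strictly positive probability vector $\pi$ on $[m]$. Take an orthonormal basis $f_1,\dots,f_k$ of $\operatorname{span}Q$ in $L^2(\pi)$, and put $f(i)=(f_1(i),\dots,f_k(i))$. Then $\mathbb E_\pi\|f\|_2^2=k$, and $\|\mathbb E_\pi f\|_2\le1$ by Bessel's inequality. For independent $i_1,\dots,i_t$ with law $\pi$,

$$\mathbb E\Big\|\sum_{l\le t}f(i_l)\Big\|_2^2\le tk+t(t-1)\le2tk.$$

So some $c=\sum_{l\le t}e_{i_l}$ satisfies $\langle w,c\rangle\le\sqrt{2tk}\,\|w\|_{L^2(\pi)}$ for all $w\in Q$. Since $h_Q(c)\ge\varphi(t)$, we obtain

$$\max_{w\in Q}\sum_i\pi_iw(i)^2\ge\gamma_2^2/2.$$

By continuity this holds for every probability vector $\pi$. Apply Lemma 3.2(i) to $\operatorname{co}\{(w(i)^2)_i:w\in Q\}$. It yields finitely many $v_l\in Q$ and probabilities $p_l$ with $\sum_lp_lv_l(i)^2\ge\gamma_2^2/2$ for every $i$. As all entries are nonnegative,

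$$\sum_lp_l\langle v_l,c\rangle^2\ge\gamma_2^2\|c\|_2^2/2,\qquad\forall c\in K.\tag{3.1}$$

Apply Lemma 2.3 to the vectors $\sqrt{p_l}\,(v_l,1)\in\operatorname{span}Q\times\mathbb R$. At most $8k$ of the resulting $\sigma_l$ are nonzero, $\sum_l\sigma_lp_l\le9$, and (3.1) holds with $\sigma_lp_l$ in place of $p_l$.

List each $v_l$ exactly $\lceil k\sigma_lp_l\rceil$ times, and add zeros until the list has $17k$ entries. Divide it into $k$ groups of $17$, and let $w'''_j\in Q$ be the average of group $j$. For $c\in K$, nonnegativity gives

$$\sum_{j\le k}\langle w'''_j,c\rangle^2\ge\frac{k}{17^2}\sum_l\sigma_lp_l\langle v_l,c\rangle^2\ge\frac{k\gamma_2^2\|c\|_2^2}{578}.$$

Hence $\max_j\langle w'''_j,c\rangle\ge\gamma_2\|c\|_2/25$. The vectors $w_j=(w'+w''_j+25w'''_j)/27$ have the required property. □

**Remark 3.4.** The use of Lemma 2.3 to select few points of a convex set follows Barvinok [1] and Hazan, Karnin and Meka [11].

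The next two lemmas lead to the converse estimate. The first constructs norming sets of small rank. Its hashing scheme is that of a Bloom filter [3].

**Lemma 3.5.** *Let the norm be symmetric, let $1\le s\le k\le m$, and put $\tau=\tau(k,s)$. For each $t\in[m]$ there is a subspace of dimension at most $2k$ which contains, for every $S\subseteq[m]$ of size $t$, a vector $y_S=b_S+r_S\ge\psi(t)\mathbf 1_S$ with $b_S,r_S\in K$ and*

$$\|b_S\|_1\le10\tau\ell m/k,\qquad\|r_S\|_\infty\le6\tau\ell,\qquad\|r_S\|_1\le10\tau\ell m/s.$$

*Proof.* Case 1. $\psi(t)\le\tau$. Partition $[m]$ into $k$ blocks of size at most $2m/k$. Let $y_S=r_S$ be $\psi(t)$ times the indicator of the union of the blocks meeting $S$, and let $b_S=0$. These vectors span at most $k$ dimensions. Also $\|r_S\|_\infty\le\tau$ and

$$\|r_S\|_1\le\psi(t)\min\{t,k\}\,2m/k\le2m\psi(k)\le2\tau m/s.$$

Case 2. $\psi(t)>\tau$. Since $\tau\ge\psi(k)$ and $\tau\ge\psi(\lceil m/k\rceil)$, we have $t<k$, $t<m/k$ and $\varphi(t)\le2\tau m/k$. Put $d=\lfloor\psi(t)/\tau\rfloor\ge1$ and $n=\lceil k/d\rceil$. Using $\tau\ge\gamma_2(k)\sqrt s$, we get

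$$\frac{\psi(t)}d\le2\tau,\qquad td^2\le\frac{\varphi(t)^2}{t\tau^2}\le\frac ks.$$

In particular $d\le k$, so $nd\le2k$.

Choose independent uniformly random maps $g_1,\dots,g_d:[m]\to[n]$, and put

$$N_S(i)=|\{j:g_j(i)\in g_j(S)\}|,\qquad y_S=\frac{\psi(t)}dN_S.$$

Each $y_S$ lies in the span of the $nd$ indicators of the fibres of these maps, and equals $\psi(t)$ on $S$.

Fix $S$ and condition on the values of the maps on $S$. The variables $N_S(i)$, $i\notin S$, are then independent. Each is a sum of independent indicators and has mean at most $td/n\le1/s$. By (2.5),

$$\mathbb Ee^{N_S(i)}\le e^{2/s},\qquad\mathbb Ee^{(N_S(i)-\ell-2)_+}\le1+e^{-\ell}\le1+1/m.$$

By Markov's inequality, each of the estimates

$$\sum_{i\notin S}N_S(i)\le\frac{2m}s+t\ell+2,\qquad\sum_{i\notin S}(N_S(i)-\ell-2)_+\le t\ell+3\tag{3.2}$$

fails with probability at most $e^{-t\ell-2}$. There are at most $m^t\le e^{t\ell}$ sets $S$, so some choice of the maps satisfies (3.2) for all of them.

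Let $r_S(i)=\frac{\psi(t)}d\min\{N_S(i),\ell+2\}$ off $S$, let $r_S=0$ on $S$, and put $b_S=y_S-r_S$. Then

$$\|r_S\|_\infty\le2\tau(\ell+2),\qquad\|r_S\|_1\le2\tau(2m/s+t\ell+2),\qquad\|b_S\|_1\le\varphi(t)+2\tau(t\ell+3).$$

Since $1\le t\le m/k\le m/s$, the stated bounds follow. □

The second lemma adapts the method of sampling with Lewis weights [16, 4].

**Lemma 3.6.** *Let $1\le s\le n$ be integers, let $R>0$, and let $y_\omega=b_\omega+r_\omega$, $\omega\in\Omega$, be a finite family with $b_\omega,r_\omega\in K$ and*

$$\|b_\omega\|_1\le Rm/n,\qquad\|r_\omega\|_\infty\le R,\qquad\|r_\omega\|_1\le Rm/s.$$

*For every nonzero subspace $E\subseteq\mathbb R^\Omega$ of dimension at most $n$, there is an integer vector $c\in K$ with $\|c\|_1=s$ such that*

$$\sum_\omega\alpha_\omega\langle y_\omega,c\rangle\le4R\,(4+\ln(m+n)),\qquad\forall\alpha\in\Delta(E).$$

*Proof.* Let $\nu_\omega$ be the Lewis weights of $E$. Let $\mu_i,u_i$ be given by Lemma 2.4 for

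$$E'=\Big\{\sum_\omega\alpha_\omega b_\omega:\alpha\in E\Big\}\subseteq\mathbb R^m.$$

If $E'=\{0\}$, take $\mu_i=0$ and $u_i=0$. The set $I=\{i:\mu_i\le2n/m\}$ has at least $m/2$ elements. Choose $i_1,\dots,i_s$ independently and uniformly in $I$, and put $c=\sum_le_{i_l}$.

The mean of $r_\omega/R$ over $I$ is at most $2/s$. Thus $\mathbb Ee^{\langle r_\omega,c\rangle/R}\le e^4$ by (2.5).

For $j\in[m]$ and $i\in I$, put $g_j(i)=\frac m{2n}\mu_i\langle u_i,u_j\rangle\in[-1,1]$. Then

$$\frac1{|I|}\sum_{i\in I}g_j(i)^2\le\frac2m\cdot\frac m{2n}\sum_i\mu_i\langle u_i,u_j\rangle^2\le\frac1n\le\frac1s.$$

Let $\bar g_j$ be the mean of $g_j$ over $I$, and let $\xi_j=\sum_l(g_j(i_l)-\bar g_j)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\xi_j}\le e$.

Put $M=4+\ln(m+n)$, and fix an outcome for which

$$\sum_\omega\nu_\omega e^{\langle r_\omega,c\rangle/R}+\sum_je^{\xi_j}\le e^M.$$

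Let $\alpha\in\Delta(E)$. By (2.4), $\sum_\omega\alpha_\omega\langle r_\omega,c\rangle\le RM$. The vector $x=\sum_\omega\alpha_\omega b_\omega$ lies in $E'\cap K$ and has $\|x\|_1\le Rm/n$. By (2.3),

$$\langle x,c\rangle=\frac s{|I|}\sum_{i\in I}x_i+\frac{2n}m\sum_jx_j\xi_j\le2R+2RM.$$

Adding the two estimates completes the proof. □

## 4 Lagrangian Multiplier Theorem and Its Sharpness

Let $A$ be a nonempty subset of a real linear space $X$. Let $Z$ be a real locally convex Hausdorff space, and let $D\subsetneq Z$ be a closed convex cone with nonempty interior. Let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. We study

$$(VP)\qquad\min_{x\in V}F(x),\qquad V=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$

We call (VP) *convex* if $(F\times G)(A)+K\times D$ is convex. *Slater's condition* means that $G(A)\cap(-\operatorname{int}D)\ne\emptyset$.

**Definition 4.1** ([6, 9, 18]). Let $\varepsilon>0$, $\bar x\in V$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *$(C,\varepsilon)$-Benson proper efficient element* of (VP) if

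$$\operatorname{cl}\operatorname{cone}(F(V)-\bar y+C(\varepsilon))\cap(-K)=\{0\}.$$

For such an element and $\lambda\ge1$, we call $T\in L(Z,Y)$ a *$\lambda$-multiplier* if $(\bar x,\bar y)$ is a $(C,\lambda\varepsilon)$-Benson proper efficient element of

$$(UVP)\qquad\min_{x\in A}L_T(x),\qquad L_T(x)=F(x)+T(G(x)+D).$$

Let $\lambda(C)$ be the infimum of the $\lambda\ge1$ for which a $\lambda$-multiplier exists for every convex (VP) satisfying Slater's condition, every $\varepsilon>0$ and every such element. Define $\lambda_+(C)$ in the same way, with the additional requirement $T(D)\subseteq K$. A $\lambda$-multiplier is also a $\lambda'$-multiplier for all $\lambda'\ge\lambda$.

**Remark 4.2.** (i) Since $F(x)\subseteq L_T(x)$ for $x\in V$, any $\lambda$-multiplier certifies $(C,\lambda\varepsilon)$-Benson proper efficiency in (VP).

(ii) The problem in [18] is $\min_A(F+TG)$, under the assumption $0\in G(\bar x)$. That formulation gives the same numbers $\lambda(C)$ and $\lambda_+(C)$. In one direction, $F+TG\subseteq L_T$. In the other, replace $G$ by $G+D$.

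We shall work under the following assumptions.

(I) $\varepsilon>0$, and $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of (VP).

(II) Each $c\in C$ lies in a set $C_c=C_c+K\subseteq C$ such that $(F-\bar y)\times G$ is nearly $((C_c,\varepsilon)\times D)$-subconvexlike on $A$. That is,

$$M_c=\operatorname{cl}\operatorname{cone}\big[((F-\bar y)\times G)(A)+\varepsilon C_c\times D\big]\quad\text{is convex.}$$

(III) Slater's condition holds.

The choice $C_c=C$ in (II) is the generalized convexity assumption of [18]. The choice $C_c=c+K$ shows that every convex problem satisfies (II).

**Lemma 4.3.** *Assume* (I)–(III)*, and let $\rho>1$. There is a norming polytope $Q$ containing $0$, whose nonzero elements are strictly positive, such that each $w\in Q$ admits $z^*\in D^+$ with*

$$\langle w,y-\bar y\rangle+\langle z^*,z\rangle\ge-\rho\varepsilon,\qquad\forall(y,z)\in(F\times G)(A).\tag{4.1}$$

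*Proof.* By (I) and compactness of the unit simplex, there is an open convex cone $H\supseteq K\setminus\{0\}$ such that $-H$ misses $\operatorname{cl}\operatorname{cone}(F(V)-\bar y+C(\varepsilon))$.

Fix $c\in K$ with $\|c\|=1$. Suppose that $M_c$ meets the open set $-(H\times\operatorname{int}D)$. Then there are $x\in A$, $(y,z)\in F(x)\times G(x)$, $c'\in C_c$ and $d\in D$ with $y-\bar y+\varepsilon c'\in-H$ and $z+d\in-\operatorname{int}D$. The second relation gives $x\in V$, and then the first contradicts the choice of $H$.

Separation now gives a nonzero pair $(w_c,z_c^*)\in H^+\times D^+$ that is nonnegative on $M_c$. By (III), $w_c\ne0$. Hence $w_c$ is positive on the open cone $H$, so it is strictly positive. Normalize the pair so that $\langle w_c,c\rangle=\rho$. It then satisfies (4.1).

Finitely many of the open sets $\{\langle w_c,\cdot\rangle>1\}$ cover the unit sphere of $K$. Let $Q$ be the convex hull of $0$ and the corresponding $w_c$. Inequality (4.1) is preserved under convex combinations. □

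**Lemma 4.4.** *Let $\lambda_0\ge1$. Suppose that every convex norming set $Q$ containing $0$ has elements $w_1,\dots,w_r$, with $r\le\operatorname{rank}Q$, such that $\max_j\langle w_j,c\rangle\ge\|c\|/\lambda_0$ on $K$. Then, under* (I)–(III)*, for every $\lambda>\lambda_0$ there is a $\lambda$-multiplier $T$ with $T(D)\cap(-K)=\{0\}$. If $r=1$ always suffices, one can have $T(D)\subseteq K$.*

*Proof.* Write $\lambda=\rho^2\lambda_0$. Take $Q$ from Lemma 4.3 and $w_1,\dots,w_r\in Q$ from the hypothesis. Choose linearly independent $v_1,\dots,v_r\in Q$. The vectors $(1-\eta)w_j+\eta v_j$ are independent for all but finitely many $\eta$, since their Gram determinant is a polynomial that is nonzero at $\eta=1$. Taking $\eta>0$ small, we may assume that the $w_j$ are independent and that

$$\max_j\langle w_j,c\rangle\ge\frac1{\rho\lambda_0},\qquad\forall c\in C.$$

Let $z_j^*$ correspond to $w_j$ in (4.1). Choose $p_j\in Y$ with $\langle w_i,p_j\rangle=\delta_{ij}$, and define

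$$Tz=\sum_j\langle z_j^*,z\rangle p_j.$$

By (4.1), $\langle w_j,v\rangle\ge-\rho\varepsilon$ for all $j$ and all $v\in L_T(A)-\bar y$. Therefore

$$L_T(A)-\bar y+C(\lambda\varepsilon)\subseteq\bigcup_j\{v:\langle w_j,v\rangle\ge0\}.$$

The right side is a closed cone that meets $-K$ only at $0$. It also contains $T(D)$. If $r=1$, choose $p_1\in K$. □

Theorem 3.3 and Lemma 4.4 give the multiplier theorem.

**Theorem 4.5.** *Let the norm be symmetric, and assume* (I)–(III)*. For every $\lambda>27\bar\Lambda$ there is $T\in L(Z,Y)$ with $T(D)\cap(-K)=\{0\}$ such that $(\bar x,\bar y)$ is a $(C,\lambda\varepsilon)$-Benson proper efficient element of* (UVP).

**Remark 4.6.** The factor does not depend on $X$, $Z$ or the number of constraints. The operator is weakly positive in the sense used in [5]. By Proposition 5.3 below, it cannot in general be chosen positive.

We turn to lower bounds. With a finite norming family $(y_\omega)_{\omega\in\Omega}$ we associate the linear program

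$$A=X=Y,\quad F(x)=x,\quad Z=\mathbb R^\Omega,\quad D=\mathbb R^\Omega_+,\quad G(x)=(-1-\langle y_\omega,x\rangle)_\omega.\tag{4.2}$$

It satisfies Slater's condition at $x=0$.

**Lemma 4.7.** *Let $(y_\omega)_{\omega\in\Omega}$ be a finite norming family of rank at most $n$.*

(i) *If all $y_\omega$ are strictly positive, then $(0,0)$ is a $(C,1)$-Benson proper efficient element of* (4.2)*. If $T$ is a $\lambda$-multiplier for it, then for each $c\in C$ there are a probability vector $\alpha$ and a vector $w$ with*

$$w=\sum_\omega\alpha_\omega y_\omega,\qquad\alpha=T^*w,\qquad\langle w,c\rangle\ge1/\lambda.$$

(ii) *For every $\lambda>\lambda(C)$ there is a subspace $E\subseteq\mathbb R^\Omega$ of dimension at most $n$, with $\Delta(E)\neq\emptyset$, such that*

$$\|c\|\le\lambda\max_{\alpha\in\Delta(E)}\sum_\omega\alpha_\omega\langle y_\omega,c\rangle,\qquad\forall c\in K.$$

*Proof.* (i): The set $V+C$ lies in the closed cone $\bigcup_\omega\{\langle y_\omega,\cdot\rangle\ge0\}$, which meets $-K$ only at $0$. This proves the first assertion.

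For $c\in C$, the convex set $L_T(A)+\lambda c$ misses $-\operatorname{int}K$. Separate them by $w\in K\setminus\{0\}$, and put $\alpha=T^*w$. Then

$$\Big\langle w-\sum_\omega\alpha_\omega y_\omega,x\Big\rangle-\sum_\omega\alpha_\omega+\langle\alpha,d\rangle+\lambda\langle w,c\rangle\ge0,\qquad\forall x\in Y,\ \forall d\in D.$$

Hence $w=\sum_\omega\alpha_\omega y_\omega$, $\alpha\ge0$ and $\sum_\omega\alpha_\omega\le\lambda\langle w,c\rangle$. Since $w\ne0$, we have $\alpha\ne0$ and may normalize.

(ii): The vector $v=\sum_\omega y_\omega$ is strictly positive and lies in the span $W$ of the family. Take $\lambda'\in(\lambda(C),\lambda)$, and take $\eta>0$ with $\eta\langle v,c\rangle\le(1/\lambda'-1/\lambda)\|c\|$ on $K$. Apply (i) to the family $(y_\omega+\eta v)$ and a $\lambda'$-multiplier $T$. The subspace $E=T^*(W)$ has the required property. □

**Theorem 4.8.** *For every symmetric norm on $\mathbb R^m$,*

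$$\frac{\Lambda}{\ell^4}\lesssim\lambda(C)\le27\bar\Lambda\le27\ell\Lambda,$$

*where $\Lambda$ and $\bar\Lambda$ are given by* (2.1) *and $\ell=1+\lfloor\log_2m\rfloor$. The lower bound holds even if only the linear programs* (4.2) *are considered.*

*Proof.* The upper bounds follow from Theorem 4.5 and (2.2).

Choose $s\le k$ attaining $\Lambda$, and put $\tau=\tau(k,s)$. Take the vectors $y_S$ of Lemma 3.5 for all $S$ with $|S|\in\mathcal T$. By Lemma 2.2(iii), the family $(\ell y_S)$ is norming. Its rank is at most $n=2k\ell$. Let $\lambda>\lambda(C)$, and let $E$ be given by Lemma 4.7(ii) for this family.

The family $(y_S)$ satisfies the hypotheses of Lemma 3.6 with $R=20\tau\ell^2$. For the vector $c$ supplied by that lemma, Lemma 2.2(ii) gives

$$\varphi(s)\le\|c\|\le\lambda\ell\cdot80\tau\ell^2\big(4+\ln(m+2k\ell)\big)\lesssim\lambda\tau\ell^4.$$

Thus $\Lambda\lesssim\lambda\ell^4$. Only programs of the form (4.2) were used. □

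## 5 Applications

**Corollary 5.1.** *For the $\ell_p$ norm on $\mathbb R^m$, $1\le p\le\infty$, and the exponent* (1.2)*,*

$$m^{\theta(p)}/\ell^4\lesssim\lambda(C)\le54\,m^{\theta(p)}.$$

*Proof.* Write $\theta=\theta(p)$. By Theorem 4.8 it suffices to prove $m^\theta/4\le\Lambda\le\bar\Lambda\le2m^\theta$. Here $\varphi(t)=t^{1-a}$, so

$$\gamma_1(k)=k^{-a},\qquad\gamma_2(k)=k^{-\min\{a,1/2\}},\qquad\tfrac12(k/m)^a\le\gamma_\infty(k)\le(k/m)^a.$$

Let $|c|_k=1$. Then $\|c\|_1\le k^a$, $\|c\|_2\le\sqrt k$ and $\|c\|_\infty\le2(m/k)^a$. Interpolation gives

$$\|c\|_p\le\|c\|_1^{1-a}\|c\|_\infty^a\le2m^{a^2}k^{a(1-2a)},\tag{5.1}$$

and, when $a\ge1/2$,

$$\|c\|_p\le\|c\|_2^{2-2a}\|c\|_\infty^{2a-1}\le2m^{a(2a-1)}k^{1-2a^2}.\tag{5.2}$$

Case 1. $a\le1/2$. The bound (5.1) is largest at $k=m$, where it equals $2m^\theta$. For the lower bound take $k=m$ and $s=\lfloor m^a\rfloor$. Then $\tau(k,s)=1$ and $\varphi(s)\ge m^\theta/2$.

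Case 2. $1/2\le a\le1/\sqrt2$. Use (5.1) for $k\ge m^a$ and (5.2) for $k\le m^a$. Both give $\|c\|_p\le2m^\theta$. For the lower bound take $k=\lceil m^a\rceil$ and $s=\lfloor m^{a(2a-1)}\rfloor$. Then $\tau(k,s)\le2m^{-a(1-a)}$ and $\varphi(s)\ge\frac12m^{a(2a-1)(1-a)}$.

Case 3. $a\ge1/\sqrt2$. Use $\|c\|_p\le\|c\|_2\le\sqrt k$ for $k\le m^{2\theta}$, and (5.2) for $k\ge m^{2\theta}$. For the lower bound take $k=\lceil m^{2\theta}\rceil$ and $s=1$. Then $\tau(k,1)\le2m^{-\theta}$. □

**Remark 5.2.** The exponent is not monotone in $p$. It rises to $8/27$ at $p=3$, falls to $1-1/\sqrt2$ at $p=2+\sqrt2$, and then rises to $1/3$.

For comparison we compute the loss for positive multipliers, the class used in [18]. The proof uses the uniqueness argument from Perron's theorem.

**Proposition 5.3.** *For every monotone norm with $\|e_i\|=1$ for all $i$, one has $\lambda_+(C)=\kappa$.*

*Proof.* By Lemma 3.2(i), each convex norming set contains some $w\ge\mathbf 1/\kappa$. Since $\|c\|\le\|c\|_1$, Lemma 4.4 with $r=1$ gives $\lambda_+(C)\le\kappa$.

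Conversely, let $\rho>1$, take the family of Lemma 3.2(iii), and let $T$ be a positive $\lambda$-multiplier for (4.2). The linear map $\Phi(w)=\sum_\omega(T^*w)_\omega y_\omega$ sends $K$ into $\operatorname{int}K\cup\{0\}$. Lemma 4.7(i), applied to $c=e_i$, gives strictly positive fixed points $w^i$ of $\Phi$, with dual norm at most $\rho$ and $\langle w^i,e_i\rangle\ge1/\lambda$.

Let $\sigma$ be the largest number with $w^i-\sigma w^j\in K$. This vector is a fixed point on the boundary of $K$, so it is zero. Thus the $w^i$ are proportional, and the longest of them dominates $\mathbf 1/\lambda$. The dual norm of $\mathbf 1$ is $\kappa$, so $\kappa/\lambda\le\rho$. □

**Theorem 5.4.** *For every symmetric norm, in every dimension,*

$$\frac{\kappa^{1/3}}{\ln^4(2\kappa)}\lesssim\lambda(C)\le\lambda_+(C)=\kappa.$$

*In particular, a family of symmetric norms has bounded $\lambda(C)$ if and only if the norms are uniformly equivalent to the $\ell_1$ norms.*

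*Proof.* We first show that

$$\Lambda\ge\kappa^{1/3}/4.\tag{5.3}$$

Put $J=\lfloor\kappa^{1/3}\rfloor$ and $n=J^3\le\kappa\le m$. We have $\gamma_1(m)=1/\kappa$, $\gamma_2(m)^2\le\varphi(m)/m=1/\kappa$ and $\gamma_\infty(m)=1$. So $\tau(m,n)=1$ and $\Lambda\ge\varphi(n)$. We may therefore assume $\varphi(n)<J$.

Let $s\le n$ maximize $\varphi(s)^2/s$, and put $k=\lceil J^2\varphi(s)\rceil$. Then $s\le\varphi(s)^2\le k\le n$, and

$$\gamma_1(k)s\le\frac{Js}k\le\frac{\varphi(s)}J,\qquad\gamma_2(k)\sqrt s=\frac{\varphi(s)}{\sqrt k}\le\frac{\varphi(s)}J,\qquad\gamma_\infty(k)\le\frac k\kappa\le\frac{2\varphi(s)}J.$$

Hence $\Lambda\ge J/2$, which gives (5.3).

Next we prove two estimates that remove the dependence on $m$. Let $\lambda>\lambda(C)$ and $t\in[m]$. Then

$$\varphi(t)\le\lambda\,(4t/\kappa+2\ln m),\tag{5.4}$$

$$1\le\lambda\,(\psi(t)+10t\,m^{-1/3}).\tag{5.5}$$

For (5.4), take the family of Lemma 3.2(iii) with $\rho=2$. Each $y_\omega/2$ has entries in $[0,1]$ with mean at most $1/\kappa$. Let $E$ be given by Lemma 4.7(ii), with Lewis weights $\nu_\omega$. If $c$ is a sum of $t$ independent uniformly chosen basis vectors, (2.5) gives

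$$\mathbb E\sum_\omega\nu_\omega e^{\langle y_\omega,c\rangle/2}\le me^{2t/\kappa}.$$

Now (2.4) and Lemma 2.2(ii) give (5.4).

For (5.5) we use the polynomial set system of Kautz and Singleton [12]. Let $q$ be the power of two with $m\le q^3<8m$. Assign to the indices $i\in[m]$ distinct polynomials $f_i$ of degree at most two over $\mathbb F_q$, and put

$$v_i(j)=q^{-1}\,|\{x\in\mathbb F_q:f_i(x)=f_j(x)\}|.$$

Then $v_i(i)=1$, and $0\le v_i(j)\le2/q$ for $j\ne i$. The vectors $v_i$ and $\mathbf 1$ lie in the span of the $q^2$ indicators of the sets $\{j:f_j(x)=x'\}$, where $x,x'\in\mathbb F_q$. For $|S|=t$, put

$$y_S=\psi(t)\mathbf 1+\sum_{i\in S}v_i.$$

A vector $u\in K$ of dual norm one satisfies $u\le\mathbf 1_S+\psi(t)\mathbf 1$, where $S$ indexes its $t$ largest entries. So $(y_S)$ is norming, and its rank is at most $q^2$.

Take $E$ from Lemma 4.7(ii), with Lewis weights $\nu_S$. By averaging, some $i$ satisfies $\sum_{S\ni i}\nu_S\le tq^2/m\le8t/q$. By (2.3), every $\alpha\in\Delta(E)$ has

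$$\sum_S\alpha_Sy_S(i)\le\psi(t)+2t/q+8t/q.$$

Testing with $c=e_i$ proves (5.5).

Finally take $t=\lfloor m^{1/6}\rfloor$, so that $tm^{-1/3}\le1/t\le\psi(t)$.

Case 1. $t\ge\kappa\ln m$. Then (5.4) gives $\lambda\ge\kappa\psi(t)/6$, and (5.5) gives $\lambda\ge1/(11\psi(t))$. Hence $\lambda^2\ge\kappa/66$, which suffices.

Case 2. $t<\kappa\ln m$. Then $\ell\lesssim\ln(2\kappa)$, and the result follows from (5.3) and Theorem 4.8. □

**Remark 5.5.** For the maximum norm, the family $(v_i)$ is itself norming. The proof of (5.5) then works with $t=1$ and without the term $\psi(t)$. Together with Corollary 5.1, it gives

$$m^{1/3}/10\le\lambda(C)\le54\,m^{1/3},\qquad\lambda_+(C)=m.$$

This determines $\lambda(C)$ up to absolute constants for the $m$-dimensional version of the set in [18, Example 4.1]. It also shows that the exponent $1/3$ in Theorem 5.4 cannot be increased.

Symmetry cannot be dropped from Theorem 5.4.

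**Theorem 5.6.** *For all $\delta>0$ and $M>0$, there are $m$ and a monotone norm on $\mathbb R^m$ such that $\lambda(C)\le1+\delta$ and $\lambda_+(C)\ge M$.*

*Proof.* Put $\beta=1/(1+\delta)$, and choose an integer $J\ge1$ with $\beta^{-J}\ge M$. Starting from $N_0=1$, define for $j=1,\dots,J$

$$s_j=N_{j-1},\qquad n_j=\lceil\beta^{-J}\rceil s_j,\qquad N_j=N_{j-1}+\binom{n_j}{s_j}.$$

Index the coordinates by $i=(i_1,\dots,i_J)\in\prod_j[n_j]$. For $j\le J$, the vectors of *level $j$* are

$$\beta^{j-1}\mathbf 1_{\{i:\,i_j\in S\}},\qquad S\subseteq[n_j],\ |S|=s_j.$$

The only vector of level $J+1$ is $\beta^J\mathbf 1$. Let $\|c\|$ be the maximum of $\langle u,|c|\rangle$ over these $N_J$ vectors $u$. This norm is monotone, $\|e_i\|=1$, and $\|\mathbf 1\|=\beta^Jm$. By Proposition 5.3, $\lambda_+(C)\ge\beta^{-J}\ge M$.

Let $Q$ be a convex norming set of rank $k$. By Lemma 3.2(i), each of the vectors $u$ is dominated by an element of $Q$. If $k\ge N_J$, these elements form a norming family of at most $k$ points.

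Otherwise choose $j\le J$ with $N_{j-1}\le k<N_j$. Use $N_{j-1}-1$ elements of $Q$ to dominate the vectors of all levels below $j$. Level $j+1$ shows that $\|c\|\ge\beta^j\|c\|_1$ whenever $c$ has at most $k$ nonzero entries. Indeed, either $j=J$ or $k<s_{j+1}$. By Lemma 3.2(ii), $Q$ contains some $w\ge\beta^j\mathbf 1$, and $w\ge\beta u$ for every vector $u$ of level at least $j$.

In both cases we have found at most $k$ elements of $Q$ whose maximum is at least $\beta\|c\|$ on $K$. Lemma 4.4 gives $\lambda(C)\le1/\beta=1+\delta$. □
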